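# A Short Consistency Proof for Rank-Based Causal Discovery in Post-Nonlinear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Post-nonlinear (PNL) models allow causal directions to be learned from observational data. Keropyan, Strieder and Drton (2023) estimate a causal ordering in these models by combining rank regression with the Hilbert–Schmidt independence criterion (HSIC), and their main theorem states that this routine is consistent. Earlier arguments work with the multiple sums that make up the HSIC statistic and rely on a deviation inequality. We give a short proof that needs neither. Written in terms of characteristic functions, the statistic depends only on sample means, and the theorem follows by bounded convergence. The original statement and the original proof place different conditions on the regressions at non-sink nodes. We prove both versions, show that some such condition is necessary, and verify it for the Gaussian rank estimator.

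## 1 INTRODUCTION

When experiments are out of reach, causal directions have to be inferred from observational data. This becomes possible once the structural equations are suitably restricted. A broad class of this kind is formed by the post-nonlinear (PNL) models (Zhang and Hyvärinen, 2009), in which a monotone transformation of each variable equals a function of its parents plus independent noise.

Keropyan, Strieder and Drton (2023), henceforth KSD, learn a causal ordering of a PNL model by a recursive search for sink nodes, as in Peters et al. (2014). They regress each variable on the others using ranks, and remove the variable whose residuals minimize the HSIC (Gretton et al., 2005). Their main result, Theorem 3.1, says that the resulting ordering is valid with probability tending to one.

The difficulty is that fitted residuals are dependent across observations. At sink nodes, KSD split the statistic into a double, a triple and a quadruple sum and bound covariances between the terms, following Teran Hidalgo et al. (2018). At the other nodes they apply the deviation inequality of Gretton et al. (2005, Theorem 3), although it assumes independent observations. The shortest related argument we know is that of Mooij et al. (2016, Appendix A) for additive noise models; see also Pfister et al. (2018). It combines the same inequality with a Lipschitz bound for the statistic. It also requires mean-square convergence of the residuals, which is more than KSD assume.

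Our proof works one frequency at a time. The HSIC is an average of a bounded function of three values of a characteristic function, so it suffices to show that a single bounded sample mean converges. This treats sinks and non-sinks together, without U-statistics, concentration bounds or moment conditions. The Fourier representation is well known (Feuerverger, 1993; Sejdinovic et al., 2013), and Hušková et al. (2018) use statistics of this form to test transformation models. Comparing fitted residuals with their limits is the strategy of Mooij et al. (2016). Our contribution is to combine the two into a proof of a few lines, and to settle what is needed at non-sink nodes.

Section 2 fixes notation and recalls the estimators. Section 3 states the theorem, first with the hypotheses that KSD list and then with those that their proof uses. Section 4 examines these hypotheses, and Section 5 concludes. Appendix A contains the whole proof of the first version, and Appendix B adds what is needed for the second. Neither depends on Section 4 or on any result of KSD.

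## 2 PNL RANK REGRESSION

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of $(X,Y)\in\mathbb R^d\times\mathbb R$. The *residual* of a pair $(h,\beta)$ is $N:=h(Y)-X^T\beta$. We call the pair *admissible* if $h:\mathbb R\to\mathbb R$ is continuous and strictly increasing.

A *fit* is a pair $(\hat h,\hat\beta)$ computed measurably from the sample. Its residuals are $\hat\varepsilon_j:=\hat h(Y_j)-X_j^T\hat\beta$. Let $J$ be uniform on $\{1,\dots,n\}$ and independent of the data. The fit is *consistent* for a nonrandom pair $(h,\beta)$ if

$$
\hat h(Y_J)-h(Y_J)=o_P(1)\quad\text{and}\quad X_J^T(\hat\beta-\beta)=o_P(1). \tag{1}
$$

**Remark 2.1.** If the fit ignores the order of the observations, $J$ can be replaced by $1$. This is the form of consistency used in the proof of KSD. Moreover, (1) holds whenever $\hat h$ is nondecreasing, $h$ is continuous, and $\hat\beta\to\beta$ and $\hat h(y)\to h(y)$ in probability for every $y$. Indeed, monotonicity makes the convergence uniform on compact intervals, and the law of $(X_J,Y_J)$ does not depend on $n$.

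Like KSD, we use the kernels $K(x,x')=\exp(-\|x-x'\|_2^2)$ and $L(z,z')=\exp(-(z-z')^2)$. For a law $Q$ on $\mathbb R^d\times\mathbb R$ with marginals $Q_1$ and $Q_2$, put $\nu:=Q-Q_1\otimes Q_2$ and

$$
\mathrm{HSIC}(Q):=\iint K(x,x')L(z,z')\,d\nu(x,z)\,d\nu(x',z'). \tag{2}
$$

We write $H(h,\beta)$ for the HSIC of the law of $(X,N)$, and $H_n(h,\beta)$ for the HSIC of the corresponding empirical law. The test statistic of a fit is $H_n(\hat h,\hat\beta)$.

Our theorems concern general fits. The two fits proposed by KSD are needed only in Section 4.

### 2.1 Gaussian Case

Let $\Phi$ be the standard normal distribution function and $U_{ij}:=\operatorname{sign}(Y_j-Y_i)(X_j-X_i)/\sqrt2$. The method `RankG` chooses $\hat\beta$ to maximize

$$
\ell_n(\beta):=\binom n2^{-1}\sum_{i<j}\log\Phi(U_{ij}^T\beta).
$$

It then sets $\hat h:=\hat F^{-1}\circ\hat G$, continued as a constant below the smallest observation, where

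$$
\hat F(z):=\frac1n\sum_{j=1}^n\Phi(z-X_j^T\hat\beta),\qquad \hat G(y):=\frac{\#\{j:Y_j\le y\}}{n+1}.
$$

### 2.2 General Case

The method `RankS` obtains $\hat\beta=(\hat\theta,1)$ from a smoothed rank correlation. Given a reference point $y_0$ and a compact set $\Omega$, it chooses $\hat h(y)$ to maximize

$$
R(z,y):=\sum_{i\ne j}\big(\mathbf 1\{Y_j\ge y\}-\mathbf 1\{Y_i\ge y_0\}\big)\,\Phi\big(\sqrt n\,((X_j-X_i)^T\hat\beta-z)\big)
$$

over $z\in\Omega$. We take the smallest maximizer. Then $\hat h$ is nondecreasing, because $R(z,y')-R(z,y)$ is nondecreasing in $z$ whenever $y<y'$.

## 3 LEARNING PNL MODELS

We observe $n$ independent copies of a vector $(X^{(1)},\dots,X^{(m)})$ that satisfies

$$
X^{(k)}=f^{(k)}\Big(\big(X^{(\mathbf{PA}_k)}\big)^T\beta^{(k)}+\varepsilon^{(k)}\Big),\qquad k=1,\dots,m.
$$

Here $\mathbf{PA}_k$ is the parent set of $k$ in a directed acyclic graph $\mathcal G^0$, and $f^{(k)}$ is continuous and strictly increasing with inverse $h^{(k)}$. The noise variables are mutually independent and have continuous distribution functions. Let $\Pi^0$ be the set of orderings in which every node precedes its children.

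For a node set $S$ with $|S|\ge2$ and a node $k\in S$, fit a regression of $Y=X^{(k)}$ on $X=X^{(S\setminus\{k\})}$, and let $t_{k,S}$ be its test statistic. The routine of KSD starts from $S=\{1,\dots,m\}$. It takes $\hat\pi(|S|)$ to be a minimizer of $t_{k,S}$, deletes this node from $S$, and repeats. The last remaining node is $\hat\pi(1)$.

Call $S$ *ancestral* if it contains the parents of all its members. Call $k\in S$ a *sink of $S$* if it has no child in $S$. The identifiability assumption of KSD is the following.

**(A)** *If $A\subseteq\{1,\dots,m\}\setminus\{k\}$ contains a child of $k$, then in the regression of $X^{(k)}$ on $X^{(A)}$ every admissible pair satisfies $H(h,\beta)>\xi$ for some $\xi>0$.*

Their other hypothesis is consistency of the estimators, which we need only for ancestral sets $S$ with $|S|\ge 2$. At a sink, the target is the true pair. At any other node the regression is misspecified, so consistency means convergence to some pair in the model class.

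**(C1)** *If $k$ is a sink of $S$, the fit is consistent for $(h^{(k)},\beta^{(k)})$, with zero coefficients for non-parents and up to a change of location and scale.*

**(C2)** *If $k$ is not a sink of $S$, the fit is consistent for some admissible pair.*

**Theorem 3.1** (KSD, Theorem 3.1). *Under* (A), (C1) *and* (C2),

$$
\mathbb P(\hat\pi\in\Pi^0)\to1\quad\text{as }n\to\infty .
$$

The proof is in Appendix A.

The argument of KSD does not invoke (C2). Instead, it applies the inequality in (A) to the fitted pair, with a constant $\xi$ that does not vary with the sample. Since (A) lets $\xi$ depend on the pair, this is a different hypothesis. We state it in a weak form that also admits step functions.

**(A′)** *There is a $\xi>0$ such that, whenever $S$ is ancestral and $k\in S$ is not a sink of $S$, the function $\hat h$ is nondecreasing and $\mathbb P\big(H(\hat h,\hat\beta)>\xi\big)\to1$.*

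**Theorem 3.2.** *The conclusion of Theorem 3.1 also holds under* (A′) *and* (C1).

Here the fits at non-sink nodes need not converge or even stay bounded. The reason, proved in Appendix B, is that residuals are monotone in each variable, which makes $H_n$ converge to $H$ uniformly. This replaces the step in which KSD apply an inequality for independent observations to fitted residuals.

**Remark 3.1.** One might also read (A) as asking for a single $\xi$ that serves all admissible pairs. Since $H(\delta\cdot\mathrm{id},0)\to0$ as $\delta\to0$, this reading forces $\mathcal G^0$ to have no edges, and then every ordering is valid.

## 4 FITS AT NON-SINK NODES

Both theorems restrict the fits at non-sink nodes. For general estimators this cannot be avoided.

**Proposition 4.1.** *There are a model satisfying* (A) *and admissible fits satisfying* (C1) *for which $\mathbb P(\hat\pi\in\Pi^0)\to0$.*

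For the rank-based fits, the restriction can be verified.

**Proposition 4.2.** *If the noise is Gaussian and every $f^{(k)}$ maps onto $\mathbb R$, then* `RankG` *satisfies* (C1) *and* (C2). *Hence* (A) *alone makes its ordering consistent.*

In particular, the additional conditions AG1–AG4 of KSD are not needed for this conclusion.

**Proposition 4.3.** *Suppose that each noise variable has an interval as its support and that $\hat\theta$ is restricted to a compact set. Then* (A) *implies* (A′) *for* `RankS`. *Hence* (A) *and* (C1) *make its ordering consistent.*

The three proofs are in Appendices C, D and E.

## 5 CONCLUSION

We reduced the consistency theorem of KSD to the convergence of an empirical characteristic function at each fixed frequency. If the misspecified fits do not converge, monotonicity supplies a uniform law of large numbers instead. For `RankG` with Gaussian noise, consistency of the fits can be proved and need not be assumed. For `RankS`, consistency at sinks remains a hypothesis, as it is for KSD, and we verified the non-sink condition only in the setting of Proposition 4.3.

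## A PROOF OF THEOREM 3.1

**Lemma A.1.** *If a fit is consistent for $(h,\beta)$, then $H_n(\hat h,\hat\beta)\to H(h,\beta)$ in probability.*

*Proof.* With $\gamma:=\mathcal N(0,2I_{d+1})$ we have $K(x,x')L(z,z')=\int e^{\mathrm is^T(x-x')+\mathrm iu(z-z')}\,d\gamma(s,u)$. Inserting this into (2) and using Fubini's theorem gives

$$
\mathrm{HSIC}(Q)=\int\big|\varphi_Q(s,u)-\varphi_Q(s,0)\,\varphi_Q(0,u)\big|^2\,d\gamma(s,u), \tag{3}
$$

where $\varphi_Q$ is the characteristic function of $Q$.

Let $\varphi$ be the characteristic function of $(X,N)$, and let $\hat\varphi(s,u):=n^{-1}\sum_je^{\mathrm is^TX_j+\mathrm iu\hat\varepsilon_j}$. Replacing each $\hat\varepsilon_j$ by $N_j:=h(Y_j)-X_j^T\beta$ yields an average of independent variables with modulus one and mean $\varphi(s,u)$. Hence

$$
\Delta(s,u):=\mathbb E\big|\hat\varphi(s,u)-\varphi(s,u)\big|\le\mathbb E\big|e^{\mathrm iu(\hat\varepsilon_J-N_J)}-1\big|+n^{-1/2}\to0,
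$$

by (1) and bounded convergence. Characteristic functions are bounded by one, so (3) and bounded convergence give

$$
\mathbb E\big|H_n(\hat h,\hat\beta)-H(h,\beta)\big|\le4\int\big(\Delta(s,u)+\Delta(s,0)+\Delta(0,u)\big)\,d\gamma(s,u)\to0.\qquad\square
$$

*Proof of Theorem 3.1.* Let $S$ be ancestral. If $k$ is a sink of $S$, then $S\setminus\{k\}$ is ancestral and contains $\mathbf{PA}_k$. Thus $X^{(S\setminus\{k\})}$ is a function of noise variables other than $\varepsilon^{(k)}$, while the limiting residual in (C1) is an affine function of $\varepsilon^{(k)}$. The two are independent, so Lemma A.1 gives $t_{k,S}\to0$ in probability. If $k$ is not a sink, the same lemma, together with (C2) and (A), gives $t_{k,S}$ a positive limit.

There are finitely many pairs $(k,S)$, and every $S$ has a sink. Therefore, with probability tending to one, all minimizers in all ancestral sets are sinks. On this event the routine starts from an ancestral set, deletes a sink, and arrives at an ancestral set again. So every node is deleted after its children, which means $\hat\pi\in\Pi^0$. $\square$

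**Remark A.1.** By Bochner's theorem, this proof covers all continuous, translation-invariant, positive definite kernels. Only the finite measure $\gamma$ changes.

## B PROOF OF THEOREM 3.2

Let $\mathcal M_p$ be the class of Borel functions $\mathbb R^p\to[0,1]$ that are nondecreasing in every coordinate after the signs of some coordinates are reversed. For a random vector $W\in\mathbb R^p$ with law $P$ and empirical law $P_n$, write $Pg:=\int g\,dP$ and

$$
D_n:=\sup_{g\in\mathcal M_p}|P_ng-Pg|.
$$

The first lemma is a variant of a theorem of Blum (1955), proved by the bracketing method of Blum and DeHardt (1971). The second transfers it to the HSIC. For uniform HSIC bounds over other function classes, see Greenfeld and Shalit (2020) and Ni and Huo (2024).

**Lemma B.1.** *If each coordinate of $W$ has an atomless conditional law given the preceding ones, then $D_n\to0$ almost surely.*

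*Proof.* We show that for each $\eta>0$ there is a finite set of bounded Borel functions that contains, for every $g\in\mathcal M_p$, some $\bar g\ge g$ with $P(\bar g-g)\le\eta$. This suffices, because $P_ng-Pg\le P_n\bar g-P\bar g+\eta$, the strong law applies to the finitely many $\bar g$, and $\mathcal M_p$ is closed under $g\mapsto1-g$.

We use induction on $p$. The case $p=0$ of constants is clear. Write $W=(W',V)$ with $V$ real, and partition $\mathbb R$ into intervals $I_1,\dots,I_M$ such that

$$
\mathbb E\max_i\mathbb P(V\in I_i\mid W')\le\eta/2 .
$$

This is possible by bounded convergence, since the largest cell probability of an atomless law tends to zero as the grid becomes finer and wider.

Let $g_i^+(w')$ and $g_i^-(w')$ be the supremum and infimum of $g(w',\cdot)$ on $I_i$. By monotonicity, $g_i^\pm\in\mathcal M_{p-1}$ and $\sum_i(g_i^+-g_i^-)\le1$. Choose $\bar g_i\ge g_i^+$ from the finite set for $W'$ with accuracy $\eta/(2M)$, and put $\bar g(w',v):=\bar g_i(w')$ for $v\in I_i$. Only finitely many $\bar g$ arise, and

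$$
P(\bar g-g)\le\frac\eta2+\mathbb E\sum_i(g_i^+-g_i^-)(W')\,\mathbb P(V\in I_i\mid W')\le\eta.\qquad\square
$$

**Lemma B.2.** *Let $W=(X,Y)$. For every nondecreasing $h$ and every $\beta\in\mathbb R^d$,*

$$
|H_n(h,\beta)-H(h,\beta)|\le2^{d+5}D_n .
$$

*Proof.* Reversing signs of coordinates of $x$ changes neither $K$ nor $D_n$. We may therefore assume that $r(w):=h(y)-x^T\beta$ is nondecreasing in every coordinate of $w=(x,y)$. Expanding (2) gives

$$
H(h,\beta)=\int\big(K_{12}L_{12}-2K_{12}L_{13}+K_{12}L_{34}\big)\,dP^{\otimes4}, \tag{4}
$$

where $K_{ab}:=K(x_a,x_b)$ and $L_{ab}:=L(r(w_a),r(w_b))$. The same formula with $P_n$ gives $H_n$.

Fix three of the four points. As a function of the fourth, each product in (4) is a constant in $[0,1]$ times at most $d+1$ factors $e^{-z^2}$, where each $z$ is coordinatewise nondecreasing. Now

$$
e^{-z^2}=e^{-\min(z,0)^2}-\big(1-e^{-\max(z,0)^2}\big)
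$$

is a difference of two nondecreasing functions of $z$ with values in $[0,1]$. Each product is thus a signed sum of at most $2^{d+1}$ members of $\mathcal M_{d+1}$. Replacing one factor $P$ by $P_n$ therefore changes the integral by at most $4\cdot2^{d+1}D_n$, and there are four factors to replace. $\square$

*Proof of Theorem 3.2.* List an ancestral set $S$ in a causal order. Given its predecessors, each variable is a strictly increasing function of its own independent, atomless noise, so Lemma B.1 applies to $X^{(S)}$. By Lemma B.2 and (A′), $\mathbb P(t_{k,S}>\xi/2)\to1$ at every non-sink $k$. Sinks and the recursion are handled as in the proof of Theorem 3.1. $\square$

## C PROOF OF PROPOSITION 4.1

By (3) and the continuity and uniqueness of characteristic functions, the HSIC vanishes only for product laws.

Let $X^{(1)}=\varepsilon^{(1)}$ and $X^{(2)}=X^{(1)}+\varepsilon^{(2)}$, with noise uniform on $[-1,1]$. Given $X^{(2)}=x\in(0,2)$, the variable $X^{(1)}$ is uniform on $[x-1,1]$. For an admissible pair, the conditional support of $h(X^{(1)})-\beta X^{(2)}$ thus has length $h(1)-h(x-1)$, which is strictly decreasing in $x$. So the residual is not independent of $X^{(2)}$, and (A) holds.

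Let $S=\{1,2\}$ and use the true pair as the fit at node 2. For $n\ge2$ we have $t_{2,S}>0$ almost surely, since the empirical law has $n$ atoms and the product of its marginals has $n^2$. At node 1 use $\hat h(y)=\delta_ny$ and $\hat\beta=0$. For a fixed sample, $t_{1,S}\to0$ as $\delta_n\to0$. We can therefore choose constants $\delta_n>0$ with $\mathbb P(t_{1,S}<t_{2,S})\ge1-1/n$. On this event the routine places node 1 last. $\square$

## D PROOF OF PROPOSITION 4.2

Fix one regression. The noise is mapped continuously onto $\mathbb R^m$, so $(X,Y)$ and $U:=U_{12}$ have full support. The distribution function $G$ of $Y$ is continuous and strictly increasing.

We use the strong law for U-statistics: the average of a symmetric integrable function over all pairs from an i.i.d. sample converges almost surely to its mean (Serfling, 1980, Section 5.4, Theorem A). By truncation, this extends to nonpositive functions with mean $-\infty$.

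*Convergence of $\hat\beta$.* Put $\ell(\beta):=\mathbb E\log\Phi(U^T\beta)\in[-\infty,0]$. The $2^d$ sets $\{u:\sigma_lu_l<-1\text{ for all }l\}$, $\sigma\in\{\pm1\}^d$, all have probability greater than some $c>0$ under the law of $U$. Taking $\sigma$ to be the signs of $\beta$ shows that $\ell(\beta)\le c\log\Phi(-\|\beta\|_1)$. Almost surely, the same bound holds for $\ell_n$ for all large $n$. Since $\ell(0)=\ell_n(0)=-\log2$, both maximizations can be confined to a fixed compact ball $B$.

By Fatou's lemma, $\ell$ is upper semicontinuous. It is strictly concave where finite, because $\log\Phi$ is strictly concave and $U$ has full support. So it has a unique maximizer $\beta^*$. We now argue as in Wald (1949). By monotone convergence, each $\beta\ne\beta^*$ has an open neighborhood $O$ with

$$
\mathbb E\sup_{b\in O}\log\Phi(U^Tb)<\ell(\beta^*).
$$

The strong law then gives $\sup_O\ell_n<\ell_n(\beta^*)$ for all large $n$, almost surely. Finitely many such sets cover the part of $B$ outside any open ball around $\beta^*$. Hence $\hat\beta\to\beta^*$ almost surely.

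*Convergence of $\hat h$.* Let $F(z):=\mathbb E\,\Phi(z-X^T\beta^*)$. Both $F$ and $G$ are increasing homeomorphisms from $\mathbb R$ to $(0,1)$, so $h^*:=F^{-1}\circ G$ is continuous and strictly increasing. Bounded convergence gives

$$
\mathbb E\big|\Phi(z-X_J^T\hat\beta)-\Phi(z-X_J^T\beta^*)\big|\to0.
$$

By the law of large numbers, $\hat F(z)\to F(z)$ and $\hat G(y)\to G(y)$ in probability. Since $F(h^*(y)-\eta)<G(y)<F(h^*(y)+\eta)$ for all $\eta>0$, it follows that $\hat h(y)\to h^*(y)$ in probability. By Remark 2.1 the fit is consistent for $(h^*,\beta^*)$, which proves (C2).

*The limit at a sink.* After a change of location and scale, $h(Y)=X^T\beta_0+\varepsilon$ with $\varepsilon$ standard normal and independent of $X$. Put $q_\beta:=\Phi((X_2-X_1)^T\beta/\sqrt2)$. Then $\mathbb P(Y_2>Y_1\mid X_1,X_2)=q_{\beta_0}$, so

$$
\ell(\beta)=\mathbb E\big[q_{\beta_0}\log q_\beta+(1-q_{\beta_0})\log(1-q_\beta)\big].
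$$

The integrand is largest when $q_\beta=q_{\beta_0}$, and hence $\beta^*=\beta_0$. Thus $F$ is the distribution function of $h(Y)$, which gives $G=F\circ h$ and $h^*=h$. This proves (C1), and Theorem 3.1 gives the last claim. $\square$

## E PROOF OF PROPOSITION 4.3

Fix a regression at a non-sink node. We show that $H(h,\beta)$ is bounded away from zero over all nondecreasing $h:\mathbb R\to\Omega$ and all $\beta=(\theta,1)$ with $\theta$ in the given compact set. Suppose not. Helly's selection theorem and bounded convergence in (4) then yield such a pair with $H(h,\beta)=0$. With $V:=X^T\beta$, the residual $N=h(Y)-V$ is independent of $X$ by (3).

Both $V$ and $Y$ are continuous functions of a noise vector with connected support, so their supports are intervals. Also, $V$ has no atoms. To see this, take the last variable in a causal order that has a nonzero coefficient in $\beta$, and condition on its predecessors.

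Let $C$ be the compact support of $h(Y)=V+N$, and let $T(z)$ be the Lebesgue measure of $C\cap(-\infty,z]$. Fix $v_0$ in the support of $V$. By independence, $C$ contains the sum of the supports of $V$ and $N$. Almost surely, it therefore contains the segment from $v_0+N$ to $V+N$, so

$$
T(h(Y))=V+N',\qquad N':=T(v_0+N)-v_0 .
$$

Since $N'$ is independent of $X$, the variable $T(h(Y))$ has no atoms. Its support is $T(C)=T(\mathbb R)$, which is an interval. Hence the nondecreasing function $T\circ h$ has neither flat pieces nor jumps in the interior of the support of $Y$. Being bounded, it extends from that interior to a continuous, strictly increasing function on $\mathbb R$. As $Y$ lies in the interior almost surely, we obtain an admissible pair with residual $N'$, contradicting (A).

This proves (A′), and Theorem 3.2 gives the last claim. $\square$
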